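# Adaptivity to Local Block Smoothness Can Cost a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block-coordinate gradient descent with uniform sampling and stepsize $1/L$ minimizes an $L$-smooth convex function to expected accuracy $\varepsilon LR^2$ in $s/\varepsilon$ iterations. Here $s$ is the number of blocks and $R$ is the initial distance to a minimizer. Wang and Yin proposed adapting each block's stepsize to its local smoothness and stated a rate of the same order. We show that this kind of adaptivity is incompatible with such a rate. Consider any rule whose stepsize on a block grows geometrically for as long as the block shows no curvature. Under random, cyclic or shuffled selection, and in sufficiently high dimension, its worst-case iteration count is at least a tower of $s-1$ exponentials in $\varepsilon^{-1/3}$. This covers their method, per-block backtracking with stepsize increases, and exact and Wolfe linesearches. Under uniform sampling, one rule in the class attains height $s-1$, so the height is optimal. We also construct a smooth convex function of nine variables, with a minimizer, that defeats stepsizes tracking the *true* local smoothness. From a suitable starting point, and with arbitrarily high probability, the function values stay bounded away from the minimum forever.

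## 1 Introduction

Block-coordinate gradient descent (BCGD) minimizes a function of $s$ blocks of variables by the iteration

$$x_{k+1}=x_k-\alpha_k[\nabla f(x_k)]_{\sigma(k)},\qquad \alpha_k\ge 0, \tag{1}$$

where $[v]_\sigma$ is the vector $v$ with all blocks except $\sigma$ set to zero. Suppose that $f$ is convex and $L$-smooth with a minimizer $x^*$, and let $R=\|x_0-x^*\|$. With uniform sampling and $\alpha_k=1/L$, Lu and Xiao [7] obtain

$$\mathbb E[f(x_K)-f^*]\le \frac{sLR^2}{s+K}. \tag{2}$$

The stepsize $1/L$ is wasteful when the blocks have different scales. Wang and Yin [16] therefore give each block its own copy of the adaptive rule of Malitsky and Mishchenko [8]. For a fixed block $\sigma$, let $x^{(t)}$, $g^{(t)}$ and $\alpha^{(t)}$ be the point, block gradient and stepsize at its $t$-th update. Their method, A-BCGD, updates each sampled block $N$ times in a row with

$$\alpha^{(t)}=\min\left\{\alpha^{(t-1)}\sqrt{1+\theta^{(t-1)}},\ \frac{\|[x^{(t)}-x^{(t-1)}]_\sigma\|}{2\|g^{(t)}-g^{(t-1)}\|}\right\},\qquad \theta^{(t)}=\frac{\alpha^{(t)}}{\alpha^{(t-1)}}. \tag{3}$$

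They state an $\mathcal O(1/K)$ bound in terms of the initial distance, with no assumption on level sets, and ask for guarantees under cyclic and shuffled selection.

Their proof uses the inequality $\langle[\nabla f(x)]_\sigma,x^*-x\rangle\le f^*-f(x)$, numbered (9) in [16]. It fails at any nonoptimal point where the block gradient vanishes. One might still hope to obtain the rate with a different proof, a better smoothness estimate, or a linesearch. We show that the obstacle is the independent growth of the block stepsizes, which all of these repairs retain. Our examples are convex and *globally* smooth. The results are:

1. **A tower lower bound.** If a block's stepsize grows geometrically while that block shows no curvature, then accuracy $\varepsilon LR^2$ can require $\exp(\exp(\cdots\exp(\varepsilon^{-1/3})))$ iterations, with $s-1$ exponentials. The rule is otherwise arbitrary. The selection may be random, cyclic or shuffled, and the dimension grows with the iteration count.

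2. **A matching height.** Under uniform sampling, one such rule, which knows $L$, reaches this expected accuracy within a tower of the same height.

3. **Nonconvergence in fixed dimension.** Replace the secant estimate in (3) by the true local smoothness, or enforce the descent inequality by per-block backtracking with stepsize increases. On one function of nine variables, from a suitable starting point and with arbitrarily high probability, the values then never approach $f^*$.

Section 2 reviews earlier work. Section 3.2 states the first two results and Section 3.3 states the third. The proofs are in the Appendix.

## 2 Related Work in Literature

### 2.1 Adaptive first-order methods

With one block, rule (3) has an $\mathcal O(1/K)$ rate under local smoothness [8], and proximal versions appear in [6, 9]. These analyses control the distance to a minimizer in a fixed norm. With several blocks, the natural norm depends on the ratios of the stepsizes and changes along the run. A related difficulty is known for online mirror descent with varying stepsizes on unbounded domains [12].

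Coordinate-wise AdaGrad, whose stepsizes only decrease, converges on smooth convex functions with a minimizer [15]. Besançon and Le [2] show that it can diverge under the weaker assumption of $(L_0,L_1)$-smoothness. Fox et al. [4] give conditions under which local stepsizes improve complexity, including for coordinate descent.

### 2.2 Block-coordinate descent

Many bounds for BCGD use the radius of the initial level set in place of $R$. Examples are the cyclic analysis of Beck and Tetruashvili [1] and Nesterov's analysis of coordinate descent with adaptive Lipschitz estimates [11]. Under local smoothness, Pérez-Aros and Torregrosa-Belén [13] prove subsequential stationarity for a randomized backtracking method. Our results are consistent with these works. They show that, for growing block stepsizes, the level-set radius cannot be replaced by $R$.

Among counterexamples, Powell's [14] is nonconvex, and the classical stalling of coordinate descent at a kink [17] is nonsmooth. Bolte and Pauwels [3] give a smooth convex example in which the iterates of exact block minimization are bounded but do not converge. Our examples concern function values and apply to whole classes of stepsize rules.

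Within each block, our first construction uses the shifted maximum of Nemirovski and Yudin [10], smoothed in the manner of Guzmán and Nemirovski [5]. The new ingredient is the coupling of the blocks. It leads an adaptive rule from an easy starting point into a sequence of exponentially harder problems.

## 3 Lower Bound Development

### 3.1 Notation

We normalize $L=1$, which only rescales the stepsizes. Let $\mathrm{Tow}_0(t)=t$ and $\mathrm{Tow}_{j+1}(t)=\exp(\mathrm{Tow}_j(t))$. A *run* is any sequence satisfying (1). Its blocks and stepsizes may depend on arbitrary information about $f$.

A run is *$B$-fair* if, for every $k\ge0$, every block is selected at some iteration in $[k,\,k+B\log(k+2))$. Cyclic and shuffled orders, with each selection repeated $N$ times, are $3sN$-fair. Independent uniform selections, each repeated $N$ times, fail to be $B$-fair with probability at most

$$s\sum_{k\ge0}(k+2)^{-B/(sN)},$$

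which tends to zero as $B\to\infty$. A statement about all $B$-fair runs thus holds under random sampling with any prescribed probability below one.

### 3.2 Stepsizes that grow on flat blocks

Fix $a>0$, $\gamma>1$ and $\tau\in(0,1]$. Block $\sigma$ is *flat up to its $t$-th update* if there is a vector $g\ne0$ such that $[\nabla f]_\sigma=g$ on all the segments

$$\{x^{(r)}-\alpha g:\ 0\le\alpha\le a\gamma^r\},\qquad r=1,\dots,t. \tag{4}$$

A run is *$(a,\gamma,\tau)$-expanding* if $\alpha^{(t)}\ge\tau a\gamma^t$ whenever a block is flat up to its $t$-th update. Once a block has shown any curvature, the definition places no further restriction on its stepsizes.

The following methods produce expanding runs.

- **A-BCGD**, for any $N$ and any order. On a flat block, the second term of (3) is infinite. Since $\theta^{(1)}=+\infty$, both terms are infinite at $t=2$, and as in [8] we use an arbitrary fixed value $\alpha'>0$ there. Then $\alpha^{(3)}\ge\alpha'$, and each later stepsize grows by a factor of at least $\sqrt2$. We can take $\gamma=\sqrt2$, $\tau=1$ and $a=\min\{\alpha^{(1)},\alpha'\}/3$. The proximal method A-BCPG of [16] coincides with A-BCGD on smooth problems.
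- **Per-block backtracking** whose first trial is $\gamma$ times the block's previous stepsize. Any test that accepts a step along which $f$ is affine is allowed, including every Armijo test.
- **Exact, Wolfe and Goldstein linesearches** along the block gradient. None of them stops while $f$ is still affine and decreasing.

**Theorem 3.1.** *Fix $s\ge2$, $B>0$ and $(a,\gamma,\tau)$. For every sufficiently small $\varepsilon>0$, there are a convex $1$-smooth function $f$ of $s$ finite-dimensional blocks, a minimizer $x^*$, and a point $x_0$ such that every $B$-fair $(a,\gamma,\tau)$-expanding run from $x_0$ satisfies*

$$f(\bar x_K)-f^*>\varepsilon\|x_0-x^*\|^2\qquad\text{for all }K\le \mathrm{Tow}_{s-1}(\varepsilon^{-1/3}).$$

*Here $\bar x_K$ is any convex combination of $x_0,\dots,x_K$ with at least half of its weight on indices $k\ge K/2$. The conclusion also holds if some iterations update several blocks simultaneously.*

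The choices of $\bar x_K$ include the uniform average and the last iterate, so the best iterate is covered too. The final sentence accommodates the full gradient step that opens A-BCGD. The dimension is of the order of the $4/3$ power of the iteration bound.

Remark A.2 treats the particular average used in [16]. It follows that the $\mathcal O(1/K)$ rates in Theorems 3.1 and 3.3 of [16] cannot hold with a constant determined by $L$, $R$, $s$, $N$ and the initial stepsizes. The same is true of the cyclic and shuffled variants. By contrast, the constant stepsize solves our instance in $s/\varepsilon$ iterations, by (2).

In the construction, blocks $2,\dots,s$ start at their optimal values, and a faint linear term pulls them away. Block 1 keeps the objective high for polynomially many iterations. In that time an expanding rule moves block 2 exponentially far. Block 2 then keeps the objective high for exponentially many iterations, during which block 3 moves doubly exponentially far, and so on.

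Each block after the first contributes one exponential. The next theorem shows that no more can be forced on the whole class.

**Theorem 3.2.** *Fix $s\ge2$, $a>0$ and $\gamma>1$. Sample blocks independently and uniformly. Set $\alpha^{(t)}=a\gamma^t$ if the block is flat up to its $t$-th update, and $\alpha^{(t)}=1$ otherwise. There are $C,\varepsilon_0>0$, depending only on $s,a,\gamma$, such that for every convex $1$-smooth $f$ with a minimizer $x^*$, every $x_0$ and every $\varepsilon\in(0,\varepsilon_0)$,*

$$\mathbb E[f(x_K)-f^*]\le\varepsilon\|x_0-x^*\|^2\qquad\text{for all }K\ge\mathrm{Tow}_{s-1}(\varepsilon^{-C}).$$

This rule is $(a,\gamma,1)$-expanding. It knows $L$ and tests flatness exactly, so it serves only as a benchmark. Together, the two theorems show that the best dimension-independent complexity of an expanding rule under uniform sampling is $\mathrm{Tow}_{s-1}(\varepsilon^{-\Theta(1)})$.

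### 3.3 Stepsizes that track the true local smoothness

We now fix the dimension and give the method exact smoothness information. For $g=[\nabla f(x)]_\sigma$, call a stepsize $\alpha\ge 0$ *admissible* if

$$f(x-\alpha g)\le f(x)-\frac\alpha2\|g\|^2. \tag{5}$$

By convexity, the admissible stepsizes form an interval. Its endpoint $\hat\alpha$ lies in $[1,\infty]$, and $1/\hat\alpha$ is the true local smoothness of the block along the step. For a quadratic, it is the curvature in the direction $g$.

Let $\hat\alpha^{(t)}$ be this endpoint at a block's $t$-th update, and put $\hat\alpha^{(0)}=1$. A run is *$(\gamma,\tau)$-tracking* if, for every block and every $t\ge1$,

$$\tau\min_{0\le r\le t}\gamma^{t-r}\hat\alpha^{(r)}\ \le\ \alpha^{(t)}\ \le\ \hat\alpha^{(t)}. \tag{6}$$

Thus every step is admissible, and stepsizes recover at least geometrically after a period of high curvature.

One example is backtracking on (5) from the trial value $\gamma\alpha^{(t-1)}$. With shrinking factor $\beta$, it gives $\alpha^{(t)}\ge\min\{\gamma\alpha^{(t-1)},\beta\hat\alpha^{(t)}\}$, which implies (6) with $\tau=\min\{\beta,\alpha^{(0)}\}$. Another is the idealized form of (3),

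$$\alpha^{(t)}=\min\big\{\alpha^{(t-1)}\sqrt{1+\theta^{(t-1)}},\ \hat\alpha^{(t)}/2\big\},$$

started from finite positive values. Whenever the first term is chosen twice in a row, the second choice increases the stepsize by a factor of at least $\sqrt2$. Hence (6) holds with $\gamma=\sqrt2$ and $\tau=\min\{1/2,\alpha^{(0)}\}/\sqrt2$.

**Theorem 3.3.** *There is a convex $1$-smooth function $f:\mathbb R^9\to\mathbb R$, minimized at the origin, with the following property. For every $B>0$, $\gamma>1$ and $\tau\in(0,1]$, there is a point $x_0$ from which every $B$-fair $(\gamma,\tau)$-tracking run with nine scalar blocks satisfies*

$$f(x_k)-f^*\ge\tfrac13\quad\text{for all }k,\qquad\text{and}\qquad\|x_k\|\to\infty.$$

The function has unbounded level sets, and this is necessary. Tracking runs satisfy (5) with $\alpha\ge\tau$, so on bounded level sets the usual argument [11] gives convergence under uniform sampling. Theorem 3.3 concerns the iterates and makes no claim about their averages.

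## 4 Conclusion

With one block, stepsizes can adapt to local smoothness while keeping the $\mathcal O(LR^2/K)$ guarantee. With independent geometric growth, each additional block adds an exponential to the dimension-independent worst-case complexity. Exact smoothness information does not even ensure convergence in nine variables. A guarantee like (2) therefore needs a further assumption, such as a bound on the level sets, or a change in the method, such as capping the stepsizes, coupling them across blocks, or restarting. Our results do not address strongly convex objectives. We leave open the smallest dimension in Theorem 3.3, and whether that theorem extends to Armijo constants below $1/2$.

## A Proofs

### A.1 Proof of Theorem 3.1

Asymptotic notation refers to $\varepsilon\to0$ with the other parameters fixed.

**Construction.** For $j=1,\dots,s$, let

$$T_j=\mathrm{Tow}_{j-1}(\varepsilon^{-1/3}),\qquad n_j=2\lceil T_j^{4/3}\rceil,\qquad h_j=\Big(\frac{\tau}{4\gamma}\Big)^{j-1},$$

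and put $n_0=0$. Fix $\delta\in(0,h_s/24]$ independently of $\varepsilon$, and let $G_j=\sqrt{\delta/n_j}$. Block $j$ has entries $x_{j,1},\dots,x_{j,n_j}$. Unused entries can be added if equal block sizes are wanted.

Define the rescaled entries $u_{j,i}(x)=G_jx_{j,i}$ and their maximum $U(x)=\max_{j,i}u_{j,i}(x)$. Let

$$F(x)=\max\Big\{0,\ \max_{j,i}\big(u_{j,i}(x)-iG_j^2\big)-\frac1{2s}\sum_{j=1}^s\frac1{n_j}\sum_{i=1}^{n_j}u_{j,i}(x)\Big\},$$

$$f(x)=\min_y\Big\{F(y)+\tfrac12\|x-y\|^2\Big\}.$$

The Moreau envelope $f$ is convex, $1$-smooth and nonnegative, and $f(0)=0$. Take $x^*=0$. Let $x_0$ have $u_{1,i}(x_0)=1$ for all $i$, and let its other blocks be zero. Then $\|x_0\|^2=n_1^2/\delta=\mathcal O(\varepsilon^{-8/9})$.

**The last entry of a block.** Write $v_j(k)=u_{j,n_j}(x_k)$ and $\kappa_j=G_j^2/(2sn_j)$. Suppose that $k<n_j$ and that $U(x_l)\ge12\delta$ for all $l<k$. We claim that entries $k+1,\dots,n_j$ of block $j$ of $x_k$ are equal, that no entry of the block exceeds them, and that

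$$v_j(k)=v_j(0)+\kappa_j\cdot(\text{sum of the stepsizes used on block }j\text{ before iteration }k). \tag{7}$$

All entries of the block are equal at the start. If entries $l+1,\dots,n_j$ are equal at an iteration $l<k$, then Lemma A.1(b) below gives $\lambda_{j,i}=0$ for $i\ge l+2$. An update with stepsize $\alpha\ge0$ raises these rescaled entries by exactly $\alpha\kappa_j$, and the others by at most that amount. The claim follows by induction. This argument is unaffected by simultaneous updates of other blocks.

**Passing from one block to the next.** We prove by induction on $j$ that

$$U(x_k)\ge h_j\quad(0\le k<n_j),\qquad v_j(k)\ge h_j\quad(n_{j-1}/2\le k<n_j). \tag{8}$$

For $j=1$, we have $v_1(0)=1=h_1\ge 12\delta$, and (7) preserves this bound one iteration at a time.

Assume (8) for some $j<s$. Then (7) applies to block $j+1$ for $k\le n_j$. Suppose for a contradiction that $v_{j+1}(n_j/2)<h_{j+1}$. Let $t$ be the least integer with

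$$\kappa_{j+1}\tau a\gamma^t\ge h_{j+1}.$$

For small $\varepsilon$ we have $1\le t=\mathcal O(\log n_{j+1})=\mathcal O(T_j)$. By fairness, block $j+1$ is updated $\Omega(T_j^{4/3}/\log T_j)$ times before iteration $n_j/2$. Its first $t$ updates therefore occur before that iteration.

Let $g$ be supported on block $j+1$, with all entries equal to $-G_{j+1}/(2sn_{j+1})$. On each segment (4), every rescaled entry of block $j+1$ is at most

$$h_{j+1}+\kappa_{j+1}a\gamma^t\le(1+\gamma/\tau)h_{j+1}\le h_j/2.$$

By (8), some rescaled entry at $x^{(r)}$ is at least $h_j$. It must belong to another block, so it is constant along the segment. Lemma A.1(a) now gives $[\nabla f]_{j+1}=g$ on all the segments.

Thus block $j+1$ is flat up to its $t$-th update, and $\alpha^{(t)}\ge\tau a\gamma^t$. By (7), $v_{j+1}(n_j/2)\ge h_{j+1}$, a contradiction. Hence $v_{j+1}(n_j/2)\ge h_{j+1}\ge12\delta$, and (7) preserves this bound up to $k=n_{j+1}-1$. This proves (8) for $j+1$.

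**Conclusion.** Let $K\le T_s<n_s$, and choose $j$ with $n_{j-1}\le K<n_j$. By (7) and (8), $v_j(k)\ge0$ for all $k\le K$, and $v_j(k)\ge h_j$ for $K/2\le k\le K$. Hence $U(\bar x_K)\ge h_j/2\ge12\delta$, and Lemma A.1 gives $f(\bar x_K)\ge3\delta$. For small $\varepsilon$, this exceeds $\varepsilon\|x_0\|^2=\mathcal O(\varepsilon^{1/9})$. □

**Lemma A.1.** *If $U(x)\ge12\delta$, then $f(x)\ge3\delta$ and*

$$\frac{\partial f}{\partial x_{j,i}}(x)=G_j\Big(\lambda_{j,i}-\frac1{2sn_j}\Big)$$

*for nonnegative numbers $\lambda_{j,i}$ with total sum one. Moreover, $\lambda_{j,i}=0$ if (a) $u_{j,i}(x)\le U(x)/2$, or (b) $i\ge2$ and $x_{j,i}=x_{j,i-1}$.*

*Proof.* Since $n_j\ge2$, the Lipschitz constant of $F$ is at most $\frac32\sqrt{\delta/2}\le\sqrt{2\delta}$. Also $F(x)\ge U(x)/2-\delta$. The minimizer in the definition of $f(x)$ is $y=x-\nabla f(x)$, and $\nabla f(x)\in\partial F(y)$. Thus $\|x-y\|\le\sqrt{2\delta}$, and

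$$f(x)\ge F(y)\ge F(x)-2\delta\ge3\delta.$$

Since $F(y)>0$, the gradient has the stated form, with $\lambda$ supported on the indices that maximize

$$p_{j,i}=u_{j,i}(y)-iG_j^2=u_{j,i}(x)-G_j^2\Big(i+\lambda_{j,i}-\frac1{2sn_j}\Big).$$

We have $u_{j,i}(x)-2\delta\le p_{j,i}\le u_{j,i}(x)$. In case (a), this gives $p_{j,i}\le U(x)/2<U(x)-2\delta\le\max p$. In case (b), $\lambda_{j,i}>0$ would give $p_{j,i-1}-p_{j,i}=G_j^2(1+\lambda_{j,i}-\lambda_{j,i-1})>0$, contradicting maximality. □

**Remark A.2 (the average in [16]).** Wang and Yin apply the weights of [8] to the points at which one block is updated. Consider a fair run of A-BCGD, block $s$, and $n_{s-1}\le K<n_s$. Let the block have $m$ updates before iteration $K$. The average $\tilde x$ gives $x^{(r)}$, for $2\le r\le m$, a weight proportional to

$$w_r=\alpha^{(r)}(1+\theta^{(r)})-\alpha^{(r+1)}\theta^{(r+1)},$$

with the last term omitted for $r=m$.

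The first two block gradients agree by Lemma A.1(a), so $\alpha^{(2)}=\alpha'$. By (3), $\theta^{(r)}\le\Gamma:=\max\{2,\alpha'/\alpha^{(1)}\}$ for $r\ge2$. Put $A=\sum_{r\le m}\alpha^{(r)}$ and $Q=\sum_{r'<r\le m}\alpha^{(r')}\alpha^{(r)}$. Then $A^2\le(\alpha^{(1)})^2+(\Gamma+2)Q$, and $A\ge h_s/\kappa_s\to\infty$ by (7) and (8).

Telescoping gives $\sum_{r\ge t}w_r=\alpha^{(t)}\theta^{(t)}+\sum_{r\ge t}\alpha^{(r)}$. With (7), this yields

$$u_{s,n_s}(\tilde x)\ge\frac{\kappa_sQ}{A+\mathcal O(1)}\ge\frac{h_s}{\Gamma+3}$$

for small $\varepsilon$. Choosing $\delta=h_s/(12(\Gamma+3))$ in the construction gives $f(\tilde x)\ge3\delta>\varepsilon\|x_0\|^2$.

### A.2 Proof of Theorem 3.2

The case $R=0$ is trivial. Otherwise, replacing $f$ by $(f(x^*+Rx)-f^*)/R^2$ leaves the stepsizes unchanged. We may therefore assume $x^*=0$, $f^*=0$ and $\|x_0\|=1$, so $f(x_0)\le1/2$. Below, $C$ denotes constants depending only on $s,a,\gamma$.

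Every step satisfies (5). Hence $f(x_k)$ is nonincreasing, $\|\nabla f(x_k)\|^2\le 2f(x_k)\le1$, and $\sum_k\alpha_k\|[\nabla f(x_k)]_{\sigma(k)}\|^2\le1$. By Cauchy–Schwarz,

$$\|x_k-x_0\|^2\le\sum_{l<k}\alpha_l\le e^{Ck}. \tag{9}$$

**Open and closed blocks.** Call a block *closed* once it has had an update at which it was not flat, and *open* before then. A closed block uses stepsize $1$ forever.

An open block with $t\ge1$ updates had the same gradient $g_\sigma$ at all of them, and $a\gamma^t\|g_\sigma\|^2\le1$. It has moved only along $-g_\sigma$, so

$$\langle g_\sigma,x_k\rangle\le\langle g_\sigma,x_0\rangle\le\|g_\sigma\|.$$

Let $K_0=\lceil C\log(1/\varepsilon)\rceil$. By a Chernoff bound, with probability at least $1-\varepsilon$, all blocks have been updated often enough by iteration $K_0$ that $\|g_\sigma\|\le\varepsilon/(2s)$ for each open block. Condition on such a history.

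Call an iteration $k\ge K_0$ *quiet* if $[\nabla f(x_k)]_\sigma=g_\sigma$ for all open $\sigma$. At any other iteration, some block closes with probability at least $1/s$. At a quiet iteration with $f(x_k)>\varepsilon$, convexity gives

$$\sum_{\sigma\text{ closed}}\langle[\nabla f(x_k)]_\sigma,x_k\rangle\ge f(x_k)-\frac\varepsilon2>\frac\varepsilon2. \tag{10}$$

In particular, no iteration is quiet while all blocks are open and $f(x_k)>\varepsilon$. So with probability at least $1-\varepsilon$, by iteration $K_1=K_0+\lceil s\log(1/\varepsilon)\rceil$ either a block is closed or $f\le\varepsilon$.

**Time until another block closes.** Fix $T\ge K_1$ and condition on the history up to $T$. Let $S$ be the set of closed blocks at that time. Let $\nu\ge T$ be the first time at which $f\le\varepsilon$ or a further block has closed. Define

$$D_k=\sum_{\sigma\in S}\|[x_k]_\sigma\|^2,\qquad P_k=\big(D_k+2f(x_k)+s^2\big)\mathbf 1_{\{k<\nu\}}.$$

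Let $T\le k<\nu$, and write $\mathbb E_k$ for expectation given the history up to $k$. Updating $\sigma\in S$ changes $D+2f$ by at most $-2\langle[\nabla f(x_k)]_\sigma,x_k\rangle$. Other updates do not increase it. If $k$ is quiet, (10) therefore gives $\mathbb E_kP_{k+1}\le P_k-\varepsilon/s$.

If $k$ is not quiet, we use $D_{k+1}\le(\sqrt{D_k}+1)^2\le\frac s{s-1}D_k+s$ to obtain

$$\mathbb E_kP_{k+1}\le\Big(1-\frac1s\Big)\Big(\frac s{s-1}D_k+s+2f(x_k)+s^2\Big)\le P_k-1.$$

Summing over $k$ and using (9) gives $\mathbb E_T[\nu-T]\le sP_T/\varepsilon\le e^{CT}/\varepsilon$.

**Conclusion.** Set $K_{j+1}=K_j+\lceil e^{CK_j}/\varepsilon^2\rceil$ for $j=1,\dots,s$. By Markov's inequality, in each of these $s$ intervals, with probability at least $1-\varepsilon$, either another block closes or $f\le\varepsilon$ is reached. Only $s$ blocks can close in total. Hence $f(x_{K_{s+1}})\le\varepsilon$ with probability at least $1-(s+2)\varepsilon$, and $\mathbb Ef(x_K)\le(s+3)\varepsilon$ for all $K\ge K_{s+1}$.

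Finally, $K_2\le\varepsilon^{-C}$, and $K_{j+1}\le e^{CK_j}$ for $j\ge2$ after enlarging $C$. For small $\varepsilon$ this implies $2CK_{j+1}\le e^{2CK_j}$, so $K_{s+1}\le\mathrm{Tow}_{s-1}(2CK_2)$. Replacing $\varepsilon$ by $\varepsilon/(s+3)$ completes the proof. □

### A.3 Proof of Theorem 3.3

The nine variables form four pairs and one further coordinate $z$. A pair keeps the objective high through a smoothed maximum, which a single coordinate step can barely reduce. Meanwhile another pair is drawn farther out. The growth of $z$ removes the old pair's term only after its replacement is in position.

**Construction.** Write $x=(y,z)\in\mathbb R^8\times\mathbb R$. Let $I_j=\{2m+1,2m+2\}$, where $m=j\bmod4$. Let $q(t)=t^2/2$ for $|t|\le1$, and $q(t)=|t|-1/2$ otherwise. Define

$$M(\xi,\eta)=\tfrac12\big(\xi+\eta+q(\xi-\eta)\big),$$

so that $\max\{\xi,\eta\}-\frac14\le M(\xi,\eta)\le\max\{\xi,\eta\}$.

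Put $Y_j=e^{j^3}$ and $\psi(z)=1/\log z$, which is convex and decreasing for $z>1$. Let $\psi_j$ equal $\psi$ on $[Y_{j-3},\infty)$, continued to the left by its tangent line. Define

$$V_j(x)=e^{-j}M(y_{I_j})+j^{-8}\sum_{i\in I_{j+2}}q\big(e^{-(j+2)}y_i-1\big)+j^{-6}-\frac z{Y_j}+\psi_j(z)-\frac12.$$

Each $V_j$ is convex. Both $V_j$ and $\nabla V_j$ are $\mathcal O(e^{-j})$-Lipschitz, and $V_j\to-1/2$ uniformly on bounded sets. Fix $J\ge4$ so large that $\sum_{j\ge J}j^8\,\mathrm{Lip}(V_j)^2\le1/2$ and that, for all $j\ge J$, $V_j(0)<0$ and $\nabla V_j$ is $\frac12$-Lipschitz. Set

$$f(x)=\max\Big\{\sum_{j\ge J}\Big(\lambda_jV_j(x)-\tfrac12j^{-8}\lambda_j^2\Big):\ \lambda_j\ge0,\ \sum_{j\ge J}\lambda_j\le1\Big\}. \tag{11}$$

By Lemma A.3 below, $f$ is convex and $1$-smooth, with $f^*=f(0)=0$.

Let $\zeta_j=8j^{-7}Y_j$. Let $\Omega_j$ be the set of points satisfying:

- (R1) $\zeta_{j-1}\le z\le2\zeta_j$;
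- (R2) $e^l-e^{l/2}\le y_i\le e^l$ for $i\in I_l$ and $l\in\{j,j+1\}$;
- (R3) $0\le y_i\le e^l$ for $i\in I_l$ and $l\in\{j+2,j+3\}$;
- (R4) if $z\le\zeta_j/8$, then $y_i\le e^{j-1}$ for $i\in I_{j+3}=I_{j-1}$.

From here on, $j$ is sufficiently large, and implied constants may depend on $B,\gamma,\tau$.

**The induction.** Call a point *ready for stage $j$* if $\zeta_{j-1}\le z\le4\zeta_{j-1}$ and its entries lie in the following intervals.

| pair | $I_j$ | $I_{j+1}$ | $I_{j+2}$ | $I_{j+3}$ |
|---|---|---|---|---|
| interval | $[e^j-j^{13},\,e^j]$ | $[e^{j+1}-1,\,e^{j+1}]$ | $[0,\,e^{j+2}]$ | $[0,\,e^{j-1}]$ |

Suppose that $x_k$ is ready for stage $j$ and $k\le j^7$. We claim that, for some $1\le m\le j^6$, the points $x_k,\dots,x_{k+m-1}$ lie in $\Omega_j$ and $x_{k+m}$ is ready for stage $j+1$.

The claim proves the theorem. Choose $x_0$ ready for a sufficiently large stage. Since $j^7+j^6\le(j+1)^7$, the claim applies indefinitely. Hence $z_k\to\infty$, and $f(x_k)\ge1/3$ for all $k$ by Lemma A.4.

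To prove the claim, let $m$ be the first positive integer with $z_{k+m}\ge\zeta_j$ or $m=j^6$. In this range of iterations, fairness means that each coordinate is updated at least once in every $\mathcal O(\log j)$ iterations. We also use the following consequence of (6) and $\hat\alpha\ge1$:

$$\hat\alpha^{(r)}\ge H\ \text{ for }t-n<r\le t\quad\Longrightarrow\quad\alpha^{(t)}\ge\tau\min\{H,\gamma^n\}. \tag{12}$$

*The iterates stay in $\Omega_j$.* Apply Lemma A.5 one iteration at a time. By part (b), the gap between the entries of $I_{j+1}$ stays at most $1+2j^6$. These entries therefore remain within $\mathcal O(j^{12})\le(j+1)^{13}$ below $e^{j+1}$. Likewise, the entries of $I_j$ remain within $\mathcal O(j^{19})$ below $e^j$. This preserves (R2). Since $z$ is nondecreasing, (R1) holds before iteration $k+m$, and part (c) preserves (R3) and (R4).

*The coordinate $z$ reaches $\zeta_j$.* Suppose that $z=\bar z$ at some time in the stage. By Lemma A.5(a), all later updates of $z$ in the stage have

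$$\hat\alpha\ge H:=\tfrac14\bar z^2\log^2\bar z,\qquad \log H=\mathcal O(j^3).$$

By (12), after $\mathcal O(j^3)$ such updates the stepsize is at least $\tau H$. While $z\le2\bar z$, each further update adds at least $\tau H/(2\bar z\log^2(2\bar z))\ge\tau\bar z/16$. So $z$ doubles within $\mathcal O(j^3\log j)$ iterations, unless the stage ends first.

Since $\log(\zeta_j/\zeta_{j-1})=(3+o(1))j^2$, we obtain $m=\mathcal O(j^5\log j)<j^6$. Therefore $\zeta_j\le z_{k+m}\le4\zeta_j$.

*The pair $I_{j+2}$ arrives in time.* By Lemma A.5(a), $z_{k+n}\le4^{n+1}\zeta_{j-1}\le\zeta_j/8$ for $n\le j^2$. During these iterations, each coordinate of $I_{j+2}$ is updated $\Omega(j^2/\log j)$ times.

By Lemma A.5(c) and (12), after $\mathcal O(j)$ updates its stepsize is at least $\tau A_j$. Each further update in this period multiplies $e^{j+2}-y_i$ by at most $1-\tau$. After another $\mathcal O(j)$ updates, $y_i\in[e^{j+2}-1,e^{j+2}]$. It stays in this interval for the rest of the stage, by Lemma A.5(c).

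Finally, the entries of $I_{j+3}$ lie in $[0,e^{j+3}]$, and those of $I_{j+4}=I_j$ lie in $[0,e^j]$. Thus $x_{k+m}$ is ready for stage $j+1$. □

**Lemma A.3.** *The function (11) is convex and $1$-smooth, with $f^*=f(0)=0$. Its maximizer $\lambda(x)$ is unique and has the following properties.*

*(a) If $V_n(x)>n^{-8}$, then $\sum_l\lambda_l(x)=1$, and $\lambda_l(x)=0$ whenever $V_l(x)\le V_n(x)-n^{-8}$.*

*(b) A step from $x$ that is admissible for $f$ is admissible for the convex function $\varphi(\cdot)=\sum_l\lambda_l(x)V_l(\cdot)$, and $\nabla\varphi(x)=\nabla f(x)$.*

*Proof.* Convexity and nonnegativity are immediate, and $f(0)=0$ because every $V_l(0)<0$. On a bounded set, all but finitely many $V_l$ are negative and receive zero weight. So (11) is locally a finite-dimensional, strictly concave maximization. The maximizer is unique, and Danskin's theorem gives $\nabla f(x)=\sum_l\lambda_l(x)\nabla V_l(x)$.

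Let $\lambda,\lambda'$ be the maximizers at $x,x'$, and put $E=\sum_ll^{-8}(\lambda_l-\lambda_l')^2$. Adding the two optimality conditions and applying Cauchy–Schwarz gives

$$E\le\sum_l(\lambda_l-\lambda'_l)\big(V_l(x)-V_l(x')\big)\le\sqrt{E/2}\,\|x-x'\|.$$

Thus $E\le\|x-x'\|^2/2$, and

$$\|\nabla f(x)-\nabla f(x')\|\le\sqrt{E/2}+\tfrac12\|x-x'\|\le\|x-x'\|.$$

The optimality conditions also give $\lambda_l=l^8\max\{V_l-\mu,0\}$ for some $\mu\ge0$, with $\sum_l\lambda_l=1$ if $\mu>0$. Since $\lambda_n\le1$, we have $\mu\ge V_n-n^{-8}$. This proves (a). Part (b) follows from the gradient formula and the inequality $\varphi(x')-\varphi(x)\le f(x')-f(x)$. □

**Lemma A.4.** *For large $j$, on $\Omega_j$ we have $f\ge1/3$ and $\lambda_j+\lambda_{j+1}=1$. If also $z\le\zeta_j/8$, then $\lambda_j=1$.*

*Proof.* Put $W_l=V_l-\frac12-\psi(z)$. We have $\psi_l(z)\le\psi(z)$, with equality for $l\le j+1$ because $z\ge Y_{j-2}$. For $l\ge j-1$, (R2) and (R3) place the second term of $V_l$ in $[0,l^{-8}]$. Hence

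$$W_j=j^{-6}-z/Y_j+\mathcal O(j^{-8}),\qquad W_{j+1}=j^{-6}-6j^{-7}+\mathcal O(j^{-8}),$$

$$W_l\le l^{-6}+l^{-8}\le j^{-6}-12j^{-7}+\mathcal O(j^{-8})\qquad(l\ge j+2).$$

Thus $V_{j+1}\ge1/2$, and $f\ge V_{j+1}-\frac12(j+1)^{-8}\ge1/3$. By Lemma A.3(a), the weights sum to one and vanish for $l\ge j+2$.

For $l\le j-2$, we have $z/Y_l\ge e^{j^2}$, while the other terms of $V_l$ are $\mathcal O(e^j)$. So $V_l<0$ and $\lambda_l=0$. The same argument applies to $l=j-1$ when $z>\zeta_j/8$.

It remains to consider $z\le\zeta_j/8$. Then $W_j\ge j^{-6}-j^{-7}-\mathcal O(j^{-8})$. By (R1) and (R4),

$$W_{j-1}\le(j-1)^{-6}-8(j-1)^{-7}+\mathcal O(j^{-8})=j^{-6}-2j^{-7}+\mathcal O(j^{-8}).$$

So $W_j$ exceeds both $W_{j-1}$ and $W_{j+1}$ by more than $j^{-8}$. Lemma A.3(a) gives $\lambda_j=1$. □

**Lemma A.5.** *Let $j$ be large, and let $x\in\Omega_j$ with $z<\zeta_j$. Consider an admissible update of one coordinate with stepsize $\alpha$.*

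*(a) For the coordinate $z$, we have $-\partial_zf\ge1/(z\log^2z)$, $\ \hat\alpha\ge\frac14z^2\log^2z$, and $z\le z^+\le4z$.*

*(b) For a coordinate in $I_j$ or $I_{j+1}$, let $d$ be the absolute difference between the entries of its pair. The coordinate decreases by an amount in $[0,2(d+1)]$, and $d^+\le d+2$.*

*(c) For $i\in I_l$ with $l\in\{j+2,j+3\}$, we have $y_i\le y_i^+\le e^l$. Suppose also that $z\le\zeta_j/8$. Then coordinates in $I_{j+3}$ do not move. For $i\in I_{j+2}$, we then have $\hat\alpha\ge A_j:=j^8e^{2(j+2)}$, and the update multiplies $e^{j+2}-y_i$ by $1-\alpha/A_j$.*

*Proof.* By Lemmas A.3(b) and A.4, the step is admissible for $\varphi=\lambda_jV_j+\lambda_{j+1}V_{j+1}$, with the weights fixed at $x$. If the step has length $D$ and the initial partial derivative is $\varphi'$, this means

$$\varphi(x)-\varphi(x^+)\ge\tfrac12D|\varphi'|. \tag{13}$$

(a) Raising $z$ to any $z'\le4z/3$ keeps the point in $\Omega_j$. There, $-\partial_zf$ lies between $|\psi'(z')|$ and $|\psi'(z')|+1/Y_j$. Also $|\psi'(z)|=1/(z\log^2z)$, and

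$$\frac{z\log^2z}{Y_j}\le\frac8j.$$

Along this segment, the magnitude of the slope is therefore at least $3/4-o(1)$ times its initial value. A step of length $z/3$ is admissible, which gives the bound on $\hat\alpha$.

If $z^+=(1+u)z$ with $u>0$, then (13) yields

$$\frac{\log(1+u)}{\log^2z}+\frac{uz}{Y_j}\ge\frac u{2\log^2z}.$$

Hence $\log(1+u)/u\ge1/2-8/j$. The left side decreases in $u$, and $(\log4)/3<1/2$. So $u\le3$ for large $j$.

(b) Let $\xi$ be the updated entry and $\eta$ its partner. Up to an additive constant, $\varphi$ along this coordinate is a nonnegative multiple of $M(\cdot,\eta)$. This function is convex, nondecreasing, and constant on $(-\infty,\eta-1]$.

If $\varphi'=0$, nothing moves. Otherwise $\xi>\eta-1$, and convexity bounds the possible decrease of $\varphi$ by $(\xi-\eta+1)\varphi'$. By (13), $D\le2(\xi-\eta+1)$. Thus $-(\xi-\eta)-2\le\xi^+-\eta\le\xi-\eta$, which proves (b).

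(c) Up to an additive constant, $\varphi$ along this coordinate is a nonnegative multiple of $q(t)$, where $t=e^{-l}y_i-1\in[-1,0]$. From $t<0$, the admissible steps for $q$ end exactly at $0$, because $q$ is convex and is quadratic on $[-1,1]$. This proves the first assertion.

If $z\le\zeta_j/8$, then $\lambda_{j+1}=0$, so the partial derivatives on $I_{j+3}$ vanish. For $i\in I_{j+2}$, raising $y_i$ up to $e^{j+2}$ keeps the point in $\Omega_j$ with $\lambda_j=1$. On that segment, $f$ equals $(y_i-e^{j+2})^2/(2A_j)$ plus a constant. The remaining assertions follow. □
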